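# Which Features Emerge, and When: Multi-Pass Low-Degree Filtering for Arbitrary Targets on Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural Low-Degree Filtering (Neural LoFi) models feature learning as a sequence of label-weighted spectral steps. We analyze a multi-pass version with Gaussian inputs, bounded labels, and no structural assumption on the target. Along a subsequence of dimensions, every such problem has a *type*: a family of asymptotically Gaussian polynomial features, their degrees, and their joint law with the label. An explicit rule computes from the type a space $E_\kappa$ of features. With $d^{\kappa+\delta}$ samples, multi-pass LoFi recovers $E_\kappa$ and approaches the best prediction based on it, for every problem of that type. With $d^{\kappa-\delta}$ samples, no predictor of low degree in the labels does better when the features are drawn at random and the labels carry vanishing noise. The rule extends the generative leap from linear to polynomial features. It also shows that a feature can reveal other features before it has itself emerged, which produces thresholds such as $d^{5/3}$ and $d^{7/4}$.

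## 1 Introduction

For kernel methods in high dimension, one theorem covers every target: with $d^\kappa$ samples, a rotation-invariant kernel learns the polynomial part of degree below $\kappa$ [3]. Feature learning is understood mostly one model at a time. For multi-index models, whose features are linear, the information, leap and generative exponents give sharp thresholds [4–9]. For nonlinear features, guarantees are known for particular hierarchical teachers [10–14].

Dandi, Vilucchio, Arnaboldi, Tabanelli and Krzakala [1] proposed Neural LoFi as a general mechanism. It selects features by their first- and second-order correlation with the label. They argue that a target is learnable when each useful feature is visible at low degree in the features found before it, a principle they call *low-degree compositionality*. They also suggest that a multi-pass version, with label transformations, could connect this picture to the generative exponent. This leads to the question studied here:

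*For an arbitrary target, what are its features, and at what sample size does each become accessible to an efficient learner?*

We answer it at the level of exponents, for Gaussian inputs and bounded labels.

- **Every target has features.** Along a subsequence, its low-degree structure is that of an index model over polynomial features, which we call its type (Proposition 1).
- **One algorithm finds them at explicit exponents.** With $d^{\kappa+\delta}$ samples, multi-pass LoFi recovers a space $E_\kappa$ determined by the type (Theorem 1).
- **The exponents are sharp for generic features.** With $d^{\kappa-\delta}$ samples, random features and vanishing label noise, low-degree predictors learn nothing beyond $E_\kappa$ (Theorem 2).

Two lessons follow. First, recovering *all* of finitely many features is governed by a generative leap in which each feature is weighted by its degree. Second, the *order* of emergence need not follow a staircase. An estimate whose overlap with the truth tends to zero can still expose other features, and can lower their threshold by a power of $d$.

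Section 2 states the results, Section 3 draws consequences, and Section 4 solves an example. The appendices contain the main proofs.

## 2 Multi-Pass Low-Degree Filtering

### 2.1 Setup: the features of an arbitrary target

A *problem* is a sequence of laws of $(x,y)$, with $x\sim\mathcal N(0,I_d)$ and $y\in[-1,1]$. Limits are taken as $d\to\infty$. The risk of a predictor $f$ is $\mathbb E(y-f(x))^2$.

Let $\mathcal P_k$ be the homogeneous polynomials of degree $k$ on $\mathbb R^d$, with inner product $\langle p,q\rangle=p(\partial)q$. Thus $p(\partial)$ is the adjoint of multiplication by $p$. The map $W:x^\alpha\mapsto \mathrm{He}_\alpha(x)$, with monic Hermite polynomials, is an isometry into Gaussian $L^2$. For bounded degrees,

$$\|pq\|\le C\|p\|\|q\|,\qquad \big\|p_1\otimes\cdots\otimes p_m\mapsto(p_1\cdots p_m)(\partial)q\big\|_{\rm HS}\le C\|q\|. \tag{1}$$

The second map is, up to a constant, a flattening of the coefficient tensor of $q$. The label-weighted moments $T_{k,r}\in\mathcal P_k$ are defined by

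$$\langle T_{k,r},p\rangle=\mathbb E[y^r\,Wp(x)],\qquad p\in\mathcal P_k.$$

They have norm at most one.

A bounded sequence $A\in\mathcal P_a$, $a\ge1$, is *irreducible* if $\langle A,pq\rangle\to0$ uniformly over homogeneous unit $p,q$ of positive degree. Equivalently, all its proper flattenings vanish in operator norm. Linear forms are irreducible, as is a random unit element of $\mathcal P_a$.

A *type* consists of finitely or countably many independent standard Gaussians $h=(h_j)$, integer degrees $a_j\ge1$, and a label $y\in[-1,1]$ on the same probability space. Attach to $h_j$ a formal variable $t_j$ of degree $a_j$. Let $\mathcal F$ be the Hilbert space of series in $t$ in which the monomials are orthogonal and $\|t^\alpha\|^2=\alpha!$. Degrees in $\mathcal F$ are always weighted: $\deg t^\alpha=\sum_j a_j\alpha_j$. Put

$$\tau_{k,r}=\sum_{\deg t^\alpha=k}\mathbb E[y^r\,\mathrm{He}_\alpha(h)]\,\frac{t^\alpha}{\alpha!}.$$

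Given $A_j\in\mathcal P_{a_j}$, a sequence $u\in\mathcal P_k$, and $U\in\mathcal F$ homogeneous of degree $k$, write $u\to U$ if $\|u-V(A)\|\to\|U-V\|$ for every polynomial $V\in\mathcal F$ homogeneous of degree $k$.

**Definition 1.** A problem *has the given type* if there are irreducible $A_j\in\mathcal P_{a_j}$ with $\langle A_i,A_j\rangle\to\delta_{ij}$ and $T_{k,r}\to\tau_{k,r}$ for all $k,r\ge0$. Its *features* are the functions $WA_j(x)$.

**Proposition 1.** *Every problem has a type along a subsequence of dimensions.*

For a multi-index model, all the degrees equal one. For the wide teacher $y=\tanh(d^{-1/2}\sum_i\sigma(x_i))$, with $\sigma$ centered, the features are $(s!\,d)^{-1/2}\sum_i\mathrm{He}_s(x_i)$, one in each degree $s$.

### 2.2 The emergence rule

Let $H\subset\mathcal F$ be the closed span of the $t_j$. The *support* of a homogeneous $U\in\mathcal F$ is the closed span of the linear parts of its derivatives $\partial^\beta U$, including $\beta=0$. It is a graded subspace of $H$. Derivatives of $U$ in orthogonal directions vanish, so the support consists of the features on which $U$ depends.

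Fix an exponent $\kappa>0$. We track how well each feature is known through a *cost* $c\ge0$. Informally, a feature has cost $c$ if it can be estimated with squared overlap about $d^{-c}$.

**Definition 2.** Let $(H^c)_{c\ge0}$ be the smallest increasing family of closed graded subspaces of $H$ that obeys the following rule.

> Take homogeneous $v_i\in H^{c_i}$ for $i=1,\dots,m$, with $m\ge0$, and set $g=\kappa-\sum_ic_i$. If $U=(v_1\cdots v_m)(\partial)\tau_{k,r}$ has degree between $1$ and $2g$, then every element of degree $a$ in the support of $U$ belongs to $H^{(a-g)_+}$.

The *emerged features* and the *learning curve* are

$$E_\kappa=H^0,\qquad R(\kappa)=\mathbb E\operatorname{Var}(y\mid h_{E_\kappa}),$$

where $h_E$ denotes the Gaussians $\sum_j w_jh_j$ with $\sum_j w_jt_j\in E$.

The smallest family exists because intersections preserve the rule. A family that obeys the rule for $\kappa$ also obeys it for smaller exponents, so $E_\kappa$ increases with $\kappa$.

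In words, multiplying the label by imperfect features spends part of the sample exponent. The remaining *budget* $g$ gives access to moments of degree up to $2g$.

### 2.3 The multi-pass algorithm

The algorithm maintains a *dictionary* $\mathcal D$, a graded space of polynomials with a homogeneous orthonormal basis.

A *recipe* is a rooted tree with two kinds of nodes. A *leaf* carries a basis vector of $\mathcal D$, which is its value. A *moment node* carries a pair $(k,r)$. If its $m\ge0$ children have values $u_1,\dots,u_m$, then its value is

$$u=(u_1\cdots u_m)(\partial)\,T_{k,r},$$

which must have positive degree. The root is a moment node. An *estimate* $\hat u$ of the recipe replaces each occurrence of a moment by its empirical version $\widehat T_{k,r}$ on a fresh batch.

**Algorithm 1 (Multi-pass Neural LoFi, with parameter $K$).**

1. Set $\mathcal D=\{0\}$.
2. Make $K$ passes. In each pass, do the following for every recipe with at most $K$ nodes and all $k,r\le K$.
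   - *First-order filter.* Compute an estimate $\hat u$ and keep it.
   - *Second-order filter.* For each $1\le a\le(\deg u)/2$, take $2K$ independent estimates $\hat u_i$ and define $\widehat M_ip=p(\partial)\hat u_i$ on $\mathcal P_a$. Keep the top $K(1+\dim\mathcal D)^K$ left singular vectors of $\widehat M_{2K}^*\widehat M_{2K-1}\cdots\widehat M_2^*\widehat M_1$.

   At the end of the pass, add the kept vectors to $\mathcal D$.
3. Let $\mathcal V$ be the span of $1$ and of the products of dictionary elements of total degree at most $K$. Using one more batch, return $\hat f=W\,\Pi_{\mathcal V}\sum_{k\le K}\widehat T_{k,1}$.

The number of batches is bounded in terms of $K$, and we split the $n$ samples equally among them. For fixed $K$, the running time is polynomial in $n$ and $d$.

Up to Wick ordering, the two filters are the first and second label-weighted moments of [1]. They use a Hermite lift and the modulated label $y^r\prod_iW\hat u_i(x)$. The product of the $\widehat M_i$ is a power iteration on fresh data.

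### 2.4 Main results

**Theorem 1 (Recovery for every problem of a type).** *Consider any problem with a given type. Fix $\kappa,\delta,\varepsilon>0$, and let $n\ge d^{\kappa+\delta}$. For every sufficiently large constant $K$, with probability tending to one, Algorithm 1 has risk at most*

$$R(\kappa)+\varepsilon .$$

*Moreover, fix a homogeneous $w\in E_\kappa$ and a sequence $u\to w$. For every sufficiently large $K$, with probability tending to one, $\operatorname{dist}(u,\mathcal V)\le\varepsilon$.*

For the converse we define the *generic problem* of a type. Draw independent tensors $G_j\in(\mathbb R^d)^{\otimes a_j}$ with i.i.d. standard Gaussian entries, and put

$$h_j(x)=\big\langle G_j,(x/\|x\|)^{\otimes a_j}\big\rangle .$$

Draw $y$ from its conditional law given $h=h(x)$. With probability $\eta=1/\log d$, replace it by a uniform point of $[-1,1]$. The limits in Definition 1 then hold in probability over $G$ (Appendix A), so Theorem 1 applies to this problem.

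A predictor $\hat f(x_0)$ has *label degree* $D$ if it is a polynomial of degree at most $D$ in $y_1,\dots,y_n$. Its coefficients may be arbitrary functions of the type, the training inputs and the test input $x_0$.

**Theorem 2 (Matching low-degree lower bound).** *Fix a type and $\kappa>\delta>0$. There is $c_0>0$ such that the following holds on the generic problem with $n\le d^{\kappa-\delta}$. Every predictor of label degree at most $d^{c_0}$ has expected risk at least*

$$R(\kappa)-o(1).$$

*More generally, for every bounded measurable $\phi$,*

$$\mathbb E\big(\phi(h(x_0))-\hat f(x_0)\big)^2\ge\mathbb E\operatorname{Var}\big(\phi(h)\mid h_{E_\kappa}\big)-o(1).$$

*The expectations include the average over $G$.*

The two theorems match at every continuity point of $R$.

## 3 Lessons: leaps and low-degree compositionality

### 3.1 A weighted generative leap

Suppose that $H$ is finite dimensional and is spanned by the supports of the $\tau_{k,r}$, so that no feature is redundant. Given an integer $b$, start from $E=\{0\}$. Repeatedly add the supports of all $(v_1\cdots v_m)(\partial)\tau_{k,r}$ of degree at most $b$, with homogeneous $v_i\in E$. Let $k^\star$ be the least $b$ for which this process reaches $H$.

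**Corollary 1.** *$E_\kappa=H$ if and only if $\kappa\ge\max\{\max_j a_j,\ k^\star/2\}$.*

*Proof.* The family $c\mapsto\operatorname{span}\{t_j:a_j\le\kappa+c\}$ obeys the rule, because $g\le\kappa$. Hence no feature of degree above $\kappa$ emerges.

Now let $\kappa\ge\max_j a_j$, and let $E$ be the result of the process with $b=\lfloor2\kappa\rfloor$. Applying the rule with zero costs gives $E\subset E_\kappa$. The constant family $c\mapsto E$ obeys the rule, so $E_\kappa\subset E$. ∎

For linear features, $k^\star$ is the generative leap of [7]. If every feature has degree $q$ and the link has generative leap $k_0$, the exponent is $q\max\{1,k_0/2\}$.

### 3.2 Low-degree compositionality

Since $E_\kappa$ contains the support of $\tau_{k,1}$ for $k\le\kappa$, the curve $R(\kappa)$ decreases to $\mathbb E\operatorname{Var}(y\mid h)$. This is the limiting Bayes risk whenever the Hermite tails of $\mathbb E[y\mid x]$ are uniformly small, as they are for uniformly Lipschitz targets. The principle of [1] therefore has a precise form:

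*A type is low-degree compositional if $\mathbb E[y\mid h]$ depends only on $h_{E_\kappa}$ for some finite $\kappa$.*

When this holds, one fixed polynomial sample size reaches $\mathbb E\operatorname{Var}(y\mid h)+\varepsilon$ for every $\varepsilon$, on every problem of the type. When it fails, every polynomial sample size leaves a positive gap for low-degree predictors on the generic problem.

Theorem 2 concerns generic features, and particular problems can be easier. A feature assembled from $d^\epsilon$ smaller ones counts as irreducible here. For the solvable model of [1], with $d^\epsilon$ hidden features of degree $q$, Theorem 1 gives only the exponent $2q$, whereas [1, 13] predict $q+\epsilon$.

### 3.3 Further related works

**Multi-index models —** The generative exponent and leap [6, 7] identify the computational thresholds for linear features. Robust and spherical versions appear in [8, 9]. Our results allow features of mixed and unbounded degrees, and describe the whole learning curve.

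**Nonlinear features —** Three-layer networks and hierarchical spectral methods recover polynomial features under non-degeneracy conditions on the link [10–14]. Backward coupling [2] modulates the label by upper-layer responses, and thereby finds directions that forward LoFi misses. Our modulation follows the same idea, and Definition 2 quantifies what an inaccurate modulating feature is worth.

**Structure of Gaussian polynomials —** Proposition 1 is a limiting form of the decompositions of Kane [15] and of De and Servedio [16]; see also [17]. The Gaussian behavior of irreducible polynomials is the fourth-moment phenomenon [18]. We claim no novelty for that ingredient.

**Tensor estimation —** Unfolding and warm starts go back to Richard and Montanari [19]. Cooperation between moments of different orders is studied in [20, 21]. Our lower bound uses the cumulant method of Schramm and Wein [22]. The new step is to show that the costs reached by the algorithm bound every diagram in that expansion.

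## 4 A solvable model: a feature that helps before it emerges

Let $h_1$ have degree two and $h_2$ degree one. Let $\varphi_i:\mathbb R\to[-1,1]$ be any function whose first nonzero Hermite coefficient has order $i$. Fix $j\ge1$, and take $y=\pm1$ with

$$\mathbb E[y\mid h]=\tfrac13\big(\varphi_1(h_1)+\varphi_j(h_1)\varphi_2(h_2)+\varphi_4(h_2)\big).$$

The quadratic feature does not emerge below $\kappa=2$. The linear feature occurs only in moments of degree at least four. If only emerged features could be used in the rule, nothing would be learned before $d^2$ samples.

**Proposition 2.** *Let $\kappa_j=2-1/(j+1)$. Then $E_\kappa=\{0\}$ for $\kappa<\kappa_j$, $E_\kappa=\operatorname{span}\{t_2\}$ for $\kappa_j\le\kappa<2$, and $E_\kappa=H$ for $\kappa\ge2$. In particular, $R$ drops at $\kappa_j$.*

*Proof.* For $\kappa\ge1$, the moment $\tau_{2,1}$ is a nonzero multiple of $t_1$, and gives $t_1$ the cost $(2-\kappa)_+$. If $\kappa\ge\kappa_j$, then $j$ derivatives in $t_1$ leave a budget $g\ge1$. The series $\partial_1^j\tau_{2j+2,1}$ has degree two and contains $t_2^2$, so $t_2$ has cost zero. As in Corollary 1, $t_1$ does not emerge for $\kappa<2$.

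For $1\le\kappa<\kappa_j$, consider the family equal to $\operatorname{span}\{t_1\}$ for $c\ge2-\kappa$ and to zero otherwise. After $i$ derivatives in $t_1$, the budget satisfies $g\le\kappa-i(2-\kappa)$. A term containing $t_2$ has degree at least $\min\{4,\,2+2(j-i)_+\}$. This exceeds $2g$, because $g<2$ and

$$1+(j-i)_++i(2-\kappa)\ge1+j(2-\kappa)>\kappa .$$

So the family obeys the rule, and $E_\kappa=\{0\}$. Smaller $\kappa$ follow by monotonicity. ∎

For $j=1$ the mechanism is easy to see. With $n=d^{3/2+\delta}$, the estimate of $h_1$ has squared overlap only $d^{-1/2+\delta}$. Multiplying the label by it leaves an effective sample size $d^{1+2\delta}$, which is enough for the second-order filter to find $h_2$. Thus $h_2$ is found through $h_1$, and yet emerges first.

## 5 Conclusion

For Gaussian inputs and bounded labels, one rule gives exponents at which multi-pass LoFi recovers the features of any target. For random features, these exponents cannot be improved by low-degree predictors. The constants in the algorithm are very large, and we make no claim about gradient descent. It remains to extend the notion of type to layers of polynomial width, and to determine whether trained networks exploit features that have not yet emerged.

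## Appendix A. Types

**Lemma 1.** *Let the $A_j$ be irreducible and asymptotically orthonormal. Then $V(A)\to V$ for every homogeneous polynomial $V$. If $u\to U$ and $v\to V$, then $uv\to UV$ and $u(\partial)v\to U(\partial)V$. Moreover, for every multi-index $\alpha$,*

$$\|W(A^\alpha)-\mathrm{He}_\alpha(WA)\|_{L^2}\to0.$$

*Proof.* Expand $A_j(\partial)(pq)$ by the Leibniz rule, for bounded homogeneous $p,q$. Every mixed term contracts a proper nonempty subset of the indices of $A_j$ with $p$, and so has norm $o(1)$. Hence

$$A_j(\partial)(pq)=q\,A_j(\partial)p+p\,A_j(\partial)q+o(1).$$

Also $A_j(\partial)A_i=\delta_{ij}+o(1)$; when $a_i>a_j$, this uses the irreducibility of $A_i$. Thus $A_j(\partial)$ acts on polynomials in $A$ as $\partial/\partial t_j$, up to $o(1)$. In particular $\langle U(A),V(A)\rangle\to\langle U,V\rangle$ for polynomials $U,V$. This proves the convergence statements for polynomials. They extend by approximation, using (1) and the same bounds in $\mathcal F$.

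For the last claim, use the product formula

$$Wp\cdot Wq=W\sum_\beta\frac{\partial^\beta p\,\partial^\beta q}{\beta!}$$

with $p=A_j$ and $q=A^\alpha$. The terms with $0<|\beta|<a_j$ sum to $o(1)$ by irreducibility. Therefore

$$WA_j\cdot W(A^\alpha)=W(A^{\alpha+e_j})+\alpha_jW(A^{\alpha-e_j})+o(1).$$

This is the Hermite recursion. Induction concludes the proof, with hypercontractivity controlling the products of error terms. ∎

**Proof of Proposition 1.** Fix a free ultrafilter on the dimensions. Let $\mathcal U_k$ be the Hilbert space of bounded sequences in $\mathcal P_k$, modulo those tending to zero along it. Let $\mathcal I_k$ be the orthogonal complement in $\mathcal U_k$ of all products of two elements of positive degree.

Elements of $\mathcal I_k$ are irreducible along the ultrafilter, since we may test against the best product in each dimension. By induction on $k$, products of elements of the spaces $\mathcal I_a$ span a dense subspace of $\mathcal U_k$. The countably many $T_{k,r}$ therefore lie in the closed span of the monomials in a countable orthonormal family $A_j\in\mathcal I_{a_j}$.

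By Lemma 1 along the ultrafilter, each $T_{k,r}$ converges to some $\tau_{k,r}\in\mathcal F$. By density, only countably many numerical limits are involved, so they all hold along an ordinary subsequence. On that subsequence, Lemma 1 gives

$$\mathbb E[y^r\,\mathrm{He}_\alpha(WA)]\to\langle\tau_{\deg t^\alpha,r},t^\alpha\rangle .$$

The case $r=0$ shows that the $WA_j$ converge to independent standard Gaussians. All mixed moments converge and $y$ is bounded, so $(WA,y)$ has a limiting law. This law is the required type. ∎

**The generic problem has the prescribed type.** Put $A_j=d^{-a_j/2}\langle G_j,x^{\otimes a_j}\rangle\in\mathcal P_{a_j}$. In probability, these are asymptotically orthonormal. Their proper flattenings have norm $O(d^{-1/2})$, by the usual bound for Gaussian matrices.

Writing $\mathrm{He}_a(x)$ for the Hermite tensor, we have

$$\mathbb E_{G,x}(h_j(x)-WA_j(x))^2=\mathbb E_x\big\|(x/\|x\|)^{\otimes a_j}-d^{-a_j/2}\mathrm{He}_{a_j}(x)\big\|^2\to0 .$$

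For every $x\neq0$, the vector $h(x)$ is exactly standard Gaussian over $G$. A polynomial approximation of $\mathbb E[y^r\mid h]$ therefore has the same mean square error when evaluated at $h(x)$. In that polynomial we may replace $h(x)$ by $WA(x)$, since all moments are bounded. Lemma 1 and $\eta\to0$ now give $T_{k,r}\to\tau_{k,r}$ in probability.

## Appendix B. Proof of Theorem 1

### B.1 One pass

Give each leaf of a recipe cost zero. A moment node whose children have costs $c_i$, and whose value has degree $k'$, has budget $g=\kappa-\sum_i c_i$ and cost $(k'-g)_+$. A recipe is *admissible* if all its budgets are nonnegative. Its value, budget and cost are those of its root.

**Lemma 2.** *Fix an admissible recipe with budget $g$, allowing its leaves to be any homogeneous vectors of norm at most one in the current dictionary $\mathcal D$. Let $u$ be its value, and let $\mathcal D'$ be the next dictionary. For large $K$, uniformly over the leaves:*

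*(i) if $\deg u\le g$, then $\operatorname{dist}(u,\mathcal D')=o_{\mathbb P}(1)$;*

*(ii) if $\deg u\le2g$, then*

$$\operatorname{dist}(q(\partial)u,\mathcal D')\le C_0K^{-1/2}+o_{\mathbb P}(1)$$

*for all homogeneous unit $q$ with $(\deg u)/2\le\deg q<\deg u$.*

*The constant $C_0$ depends on the tree and its degrees, but not on $K$.*

*Proof.* Condition on $\mathcal D$, and assume first that the leaves are basis vectors. Constants $C$ may depend on $K$.

*Step 1: the error of an estimate.* We show by induction on the tree that

$$\hat u=u+e+z,\qquad\mathbb E\|e\|^2=o(1),\qquad\mathbb E\,zz^\top\preceq Cd^{-g-\delta}I. \tag{2}$$

Write $T$ for the moment at the root, and set

$$z=(\hat u_1\cdots\hat u_m)(\partial)(\widehat T-T),\qquad e=(\hat u_1\cdots\hat u_m-u_1\cdots u_m)(\partial)T .$$

The $\hat u_i$ and $\widehat T$ are independent. By induction and $\dim\mathcal P_k\le d^k$, we have $\mathbb E\|\hat u_i\|^2\le Cd^{c_i}$. Since $|y|\le1$, we also have $\operatorname{Cov}\widehat T\preceq Cn^{-1}I$. Hence

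$$\mathbb E\langle z,p\rangle^2=\mathbb E\langle\widehat T-T,\,p\,\hat u_1\cdots\hat u_m\rangle^2\le Cd^{-g-\delta}\|p\|^2 .$$

By admissibility, the second-moment matrix of each $\hat u_i-u_i$ has operator norm $o(1)$. By independence, the same is true of $\bigotimes_i\hat u_i-\bigotimes_iu_i$. The Hilbert–Schmidt bound in (1) then gives $\mathbb E\|e\|^2=o(1)$. This proves (2), and (i) follows by taking the trace.

*Step 2: power iteration.* Let $a+b=\deg u\le2g$, with $1\le a\le b$. Define $M:\mathcal P_a\to\mathcal P_b$ by $Mp=p(\partial)u$, so that $M^*q=q(\partial)u$. By (1) and (2), $\widehat M_i=M+N_i+Z_i$, where

$$\mathbb E\|N_i\|_{\rm HS}^2=o(1),\qquad\mathbb E(Z_iv)(Z_iv)^\top\preceq Cd^{-g-\delta}\|v\|^2I$$

for every fixed $v$. The adjoints satisfy the same bounds.

Let $X_i$ be the product of the rightmost $i$ factors in the algorithm. Let $\Delta_i$ be its difference from the same product formed with $M$, and put $F_i=\mathbb E\|X_i\|_{\rm HS}^2$. With adjoints inserted for even $i$,

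$$\Delta_i=M\Delta_{i-1}+N_iX_{i-1}+Z_iX_{i-1}.$$

We claim that

$$\mathbb E\Delta_i\Delta_i^*\preceq s_iI+S_i,\qquad s_i=Cd^{-g-\delta}F_{i-1}=o(1),\qquad S_i\succeq0,\quad\operatorname{Tr}S_i=o(1). \tag{3}$$

Suppose that this holds at step $i-1$, starting from $\Delta_0=0$. The first term of $\Delta_i$ has mean squared Hilbert–Schmidt norm $o(1)$, because $\|M\|_{\rm HS}\le C$. So does the second, because $\|\mathbb EX_{i-1}X_{i-1}^*\|_{\rm op}\le C$. The third contributes $s_iI$.

It remains to check that $s_i=o(1)$. We have $F_0\le d^a$, and the bounds already obtained give

$$F_{2j+1}\le C(1+d^{b-g-\delta}F_{2j}),\qquad F_{2j+2}\le C(1+d^{a-g-\delta}F_{2j+1}).$$

Since $a\le g$ and $a+b\le2g$, it follows that $F_{2j}\le C(1+d^{a-2j\delta})$, and

$$s_{2j+1}\le Cd^{-\delta},\qquad d^as_{2j+2}\le C\big(d^{-\delta}+d^{a-(2j+2)\delta}\big).$$

This closes the induction. Once $2K\delta>a$, the trace of (3) gives

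$$\mathbb E\|X_{2K}-(M^*M)^K\|_{\rm HS}^2=o(1).$$

*Step 3: truncation.* Let $P$ project onto the $\rho=K(1+\dim\mathcal D)^K$ kept vectors. For a unit $v$ with $Pv=0$, Jensen's and Weyl's inequalities give

$$\|Mv\|^{2K}\le\langle v,(M^*M)^Kv\rangle\le\sigma_{\rho+1}(M)^{2K}+o_{\mathbb P}(1).$$

Thus $\|(I-P)M^*\|_{\rm op}\le\|M\|_{\rm HS}\,\rho^{-1/2}+o_{\mathbb P}(1)$, and $\|M\|_{\rm HS}\le C_0$ by (1).

Finally, a recipe with general leaves is a linear combination of recipes with basis leaves. The absolute values of the coefficients sum to at most $(1+\dim\mathcal D)^{K/2}$. Both claims follow. ∎

### B.2 What the passes capture

Call a homogeneous $U\in\mathcal F$ *captured* if, for every $\varepsilon>0$, there are a pass number $\ell$ and a fixed polynomial $F$ with the following property. For all large $K$, with probability tending to one, the dictionary after pass $\ell$ contains homogeneous vectors $p_1,\dots,p_m$, of fixed degrees and norm at most one, such that

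$$\|F(p_1,\dots,p_m)-u\|\le\varepsilon .$$

Here $u$ is any sequence with $u\to U$, and $F$ may be taken homogeneous for the given degrees. The captured elements are closed under linear combinations of equal degree, products and norm limits. We denote them by $\mathcal C$.

An *ideal recipe* has leaves in $\mathcal C$ and is evaluated in $\mathcal F$, with $\tau_{k,r}$ in place of $T_{k,r}$.

**Lemma 3.** *Let $U$ be the value of an admissible ideal recipe with budget $g$.*

*(i) If $\deg U\le g$, then $U\in\mathcal C$.*

*(ii) If $\deg U\le2g$, then $Q(\partial)U\in\mathcal C$ for every homogeneous $Q$ with $(\deg U)/2\le\deg Q<\deg U$.*

*Proof.* Replace the leaves by sequences converging to them, and each $\tau_{k,r}$ by $T_{k,r}$. By Lemma 1, the resulting value converges to $U$.

Next replace each leaf by an approximation $F(p_1,\dots,p_m)$. By (1), this changes the value by $O(\varepsilon)$. Expanding gives a fixed finite linear combination of recipes with leaves in the dictionary. Their budgets are unchanged, because leaves cost nothing.

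Apply Lemma 2 to each of them. For large $K$, the required vector is within $O(\varepsilon)$ of its projection onto the next dictionary. That projection has bounded norm, so the vector is captured. ∎

### B.3 The algorithm obeys the rule

Let $\mathcal W^c$ be the closed span of the products whose factors are elements of $\mathcal C$ or values of admissible ideal recipes, with total cost at most $c$. Costs add under products. By Lemma 3(i), the homogeneous elements of $\mathcal W^0$ are captured. We show that the family $H\cap\mathcal W^c$ obeys the rule in Definition 2.

Take $v_i\in H\cap\mathcal W^{c_i}$, and let $g$ and $U$ be as in the rule. By multilinearity and continuity, $U$ is a limit of linear combinations of values of admissible ideal recipes. Each has the same degree as $U$ and budget at least $g$.

Let $S$ be the support of $U$, and let $S_a$ be its part of degree $a$. We prove by induction on $a$ that $S_a\subset\mathcal W^{(a-g)_+}$. The space $S_a$ is the closed span of the linear parts $w$ of the series

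$$V=Q(\partial)U,\qquad \deg V=a,$$

where $Q$ is a possibly empty product of homogeneous elements of $S$. There are two cases.

- If $a\le(\deg U)/2$, then $V\in\mathcal C$ by Lemma 3(ii).
- If $a>(\deg U)/2$, every factor of $Q$ has degree below both $a$ and $g$, and is captured by induction. Adding these factors as leaves does not change the budget. Hence $V\in\mathcal W^{(a-g)_+}$.

The difference $V-w$ is a limit of combinations of products of at least two homogeneous elements of $S$, with degrees $b_i$ summing to $a$. Since $\sum_i(b_i-g)_+\le(a-g)_+$, induction gives $V-w\in\mathcal W^{(a-g)_+}$. The same then holds for $w$.

By minimality, $E_\kappa\subset\mathcal W^0$. Every homogeneous polynomial in elements of $E_\kappa$ is therefore captured, which proves the recovery claim.

Under the isometry $t^\alpha\mapsto\mathrm{He}_\alpha(h)$, the function $\mathbb E[y\mid h_{E_\kappa}]$ is the projection of $\sum_k\tau_{k,1}$ onto the closed span of these polynomials. Approximate it by a finite sum of them. For large $K$, with probability tending to one, $\mathcal V$ then contains a vector $v$ whose risk satisfies

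$$\mathbb E(y-Wv)^2=\mathbb Ey^2-2\sum_k\langle T_{k,1},v\rangle+\|v\|^2\le R(\kappa)+\varepsilon/2 .$$

The projection of $\sum_kT_{k,1}$ minimizes the risk over $\mathcal V$. Estimating it adds $O_{\mathbb P}(1/n)$, because $\dim\mathcal V$ is bounded. ∎

## Appendix C. Proof of Theorem 2

### C.1 An inequality for the costs

Decreasing $\kappa$ and $\delta$ by the same small amount strengthens the claim. We may therefore assume that $\kappa\in N^{-1}\mathbb Z$ for an integer $N$. The family $c\mapsto H^{\lfloor Nc\rfloor/N}$ then obeys the rule, so by minimality it equals $(H^c)$.

In each degree $a$, the spaces $H^c$ with $c<a/2$ form a finite chain. Choose the orthonormal variables $t_j$ adapted to these chains. This change of basis does not alter the law of the generic problem. Let $c_j$ be the least $c<a_j/2$ with $t_j\in H^c$, or $c_j=a_j/2$ if there is none.

The variables with $c_j=0$ span $E_\kappa$. We call the others *hidden*. We view a multi-index $\alpha$ as a multiset, and write $\alpha\setminus j$ for the removal of one copy of $j$.

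**Lemma 4.** *Suppose that $\mathbb E[y^r\mathrm{He}_\alpha(h)]\ne0$ for some $r$, and that $j\in\alpha$ is hidden. Then*

$$(a_j-c_j)+\sum_{i\in\alpha\setminus j}c_i\ \ge\ \kappa. \tag{4}$$

*Proof.* Suppose not. Let $\beta$ consist of the elements $i$ of $\alpha\setminus j$ with $c_i<a_i/2$, and let $\gamma$ consist of its other elements. Then

$$g:=\kappa-\sum_{i\in\beta}c_i>a_j-c_j+\sum_{i\in\gamma}\frac{a_i}2\ge\frac12\Big(a_j+\sum_{i\in\gamma}a_i\Big).$$

So the rule applies to $U=\partial^\beta\tau_{\deg t^\alpha,r}$. The linear part $w$ of $\partial^\gamma U$ lies in $H^{(a_j-g)_+}$ and has a nonzero coefficient on $t_j$. But $(a_j-g)_+<c_j$, so the choice of basis forces $w\perp t_j$. This is a contradiction. ∎

### C.2 Reduction to cumulants

Let $\zeta=(\log d)/\sqrt d$. With probability $1-o(1)$, all pairwise cosines $\rho_{uv}$ among $x_0,\dots,x_n$ satisfy $|\rho_{uv}|\le\zeta$. Condition on such inputs, and on the tensors $G_j$ with $c_j=0$. Write $\omega$ for the hidden tensors, and put

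$$\theta=\phi(h(x_0))-\mathbb E_\omega\,\phi(h(x_0)).$$

Let $D\le d^{c_0}$. We show that, uniformly in the conditioning, every polynomial $f$ of degree at most $D$ in the labels satisfies

$$(\mathbb E\,\theta f)^2\le o(1)\,\mathbb Ef^2. \tag{5}$$

Let $\psi_0=1,\psi_1,\dots$ be the orthonormal polynomials for the uniform law on $[-1,1]$. For $1\le l\le D$, we have $|\psi_l|\le\sqrt{3D}$. Put $\mu_{i,l}=\mathbb E[\psi_l(y_i)\mid\omega]$, and expand

$$f=\sum_{\lambda\in\mathbb N^n,\ |\lambda|\le D}f_\lambda\prod_i\psi_{\lambda_i}(y_i).$$

Write $\nu\preceq\lambda$ if $\nu$ is obtained by setting some entries of $\lambda$ to zero, and let $s(\nu)$ count the nonzero entries of $\nu$. Centering each factor gives

$$f=\sum_\nu u_\nu(\omega)\prod_{i:\nu_i>0}\big(\psi_{\nu_i}(y_i)-\mu_{i,\nu_i}\big),\qquad u_\nu=\sum_{\lambda\succeq\nu}f_\lambda\prod_{i:\,\nu_i=0<\lambda_i}\mu_{i,\lambda_i}.$$

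Given $\omega$, the labels are independent. Because of the label noise, the covariance matrix of $(\psi_l(y_i))_{1\le l\le D}$ is at least $\eta I$. Orthogonality and Jensen's inequality yield

$$\mathbb Ef^2\ge\sum_\nu\eta^{s(\nu)}(\mathbb Eu_\nu)^2 .$$

Let $\Gamma_\nu$ be the joint cumulant of $\theta$ and the variables $\mu_{i,\nu_i}$ with $\nu_i>0$. In the moment–cumulant formula, single out the block containing $\theta$. This gives $\mathbb E\,\theta f=\sum_\nu\Gamma_\nu\,\mathbb Eu_\nu$. Since $\Gamma_0=0$, Cauchy–Schwarz reduces (5) to

$$\sum_{0<|\nu|\le D}\eta^{-s(\nu)}\Gamma_\nu^2=o(1). \tag{6}$$

### C.3 Bounding the diagrams

Fix $\nu$, and let $s=s(\nu)\le D$. The arguments of $\Gamma_\nu$ are bounded functions $F_0=\theta,F_1,\dots,F_s$ of the hidden features at $s+1$ inputs. These feature vectors are jointly Gaussian, and each is standard. Their cross-covariances are $\operatorname{diag}(\rho_{uv}^{a_j})$.

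We use the Gaussian diagram formula [23]. It expresses the cumulant as a sum over *connected* loopless multigraphs on $\{0,\dots,s\}$. For a graph with edge multiplicities $m_{uv}$, the term is $1/\prod_{u<v}m_{uv}!$ times a tensor contraction:

- a vertex of valence $q_u$ carries the Hermite coefficient tensor $\mathbb E\nabla^{q_u}F_u$, of norm at most $\sqrt{q_u!}\,\|F_u\|_2$;
- an edge carries the corresponding cross-covariance.

Split each edge according to the *class* $(a_e,c_e)$, meaning the degree and the cost, of the feature that runs along it. Call $w=\sum_ea_e$ the *weight* of the resulting term. Such a term has at most $w$ edges.

A loopless contraction is at most the product of the Hilbert–Schmidt norms of its tensors, by repeated Cauchy–Schwarz. Also $q_u!/\prod_vm_{uv}!\le s^{q_u}$. A term of weight $w$ is therefore at most

$$(s\zeta)^w\prod_u\|F_u\|_2 .$$

There are at most $2Na$ classes of degree $a$. Listing the endpoints, degrees and costs of the edges shows that at most $(Cs^2)^w$ terms have weight $w$.

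For small $c_0$, we have $CD^3\zeta\le1/2$, so the series converges absolutely and uniformly on $L^2$ balls. This also extends the diagram formula from polynomials to bounded functions, by approximation in $L^{s+1}$.

We claim that **every nonzero term has weight at least $\kappa s$.** Choose a spanning tree rooted at $0$. Give each vertex $u\ne0$ the amount $a_e-c_e$ from the edge to its parent, and the amount $c_e$ from each of its other edges. A tree edge gives out at most $a_e$. Any other edge gives out at most $2c_e\le a_e$. The total given out is therefore at most $w$.

Each $F_u$ with $u\neq0$ is a linear combination of the functions $\mathbb E[y^r\mid h]$, with the emerged features held fixed. If the term is nonzero, then almost surely the classes at $u$ are those of the hidden part of some $\alpha$ with $\mathbb E[y^r\mathrm{He}_\alpha(h)]\ne0$. Emerged features have cost zero, so Lemma 4 shows that $u$ receives at least $\kappa$. This proves the claim.

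Consequently,

$$|\Gamma_\nu|\le C_\phi\,(3D)^{s/2}\,(CD^3\zeta)^{\kappa s}.$$

At most $(nD)^s$ indices $\nu$ have $s(\nu)=s$. Since $n\le d^{\kappa-\delta}$, the sum in (6) is at most

$$C_\phi^2\sum_{s\ge1}\Big(C\,d^{-\delta}D^{6\kappa+2}(\log d)^{2\kappa+1}\Big)^s .$$

This tends to zero if $c_0<\delta/(6\kappa+2)$, which proves (5).

### C.4 Conclusion of the proof

Apply (5) to $f=\hat f(x_0)-\mathbb E_\omega\phi(h(x_0))$. Under the conditioning, this is a polynomial of degree at most $D$ in the labels. We obtain

$$\mathbb E(\theta-f)^2\ge\mathbb E\theta^2-o(1).$$

For any fixed inputs, the average of $\mathbb E\theta^2$ over the emerged tensors is $\mathbb E\operatorname{Var}(\phi(h)\mid h_{E_\kappa})$. Averaging over the inputs proves the general statement.

For the risk, take $\phi(h)=\mathbb E[y\mid h]$. The test label is uncorrupted with probability $1-\eta$, so the expected risk is at least

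$$(1-\eta)\Big(\mathbb E\operatorname{Var}(y\mid h)+\mathbb E\operatorname{Var}\big(\phi(h)\mid h_{E_\kappa}\big)-o(1)\Big)=R(\kappa)-o(1).\qquad∎$$
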